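\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,mathpartir,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Slice}{\textsc{Slice}}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\true}{\kw{true}}
\newcommand{\false}{\kw{false}}
\newcommand{\Let}[3]{\kw{let}\ #1=#2\ \kw{in}\ #3}
\newcommand{\If}[3]{\kw{if}\ #1\ \kw{then}\ #2\ \kw{else}\ #3}
\newcommand{\cfg}[2]{\langle #1,#2\rangle}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\ret}{\mathrm{ret}}
\newcommand{\MV}{\mathrm{M}_{\overline V}}
\newcommand{\wh}{\widehat}

\title{Replaying the Cuts:\\ A Short Proof of Soundness and Completeness for \Slice}
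\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\Slice{} is a language for cake-cutting protocols, due to Bertram, Levinson, and
Hsu. Its approach to verification rests on a soundness and completeness theorem:
the constraint generated from a well-typed program describes exactly the values
that the program can return. The original proof has two inductions and three
lemmas on free variables, and its soundness half splices together
interpretations built for different subprograms.

We give a shorter proof of the same theorem, for open as well as closed
programs. We read an interpretation as a table of answers to the program's mark
queries, and replay the program against this table. A single induction with four
cases, in which the interpretation never changes, yields both directions. We
make explicit one convention that the original leaves open: an interval with
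reversed endpoints means the same thing in programs and in formulas.
\end{abstract}

\section{Introduction}\label{sec:intro}

A solver reports that a cake-cutting protocol is envy-free. Why should we
believe it? The solver sees only a formula, so we need to know that this formula
accounts for every run of the protocol. To trust a counterexample, we also need
to know that the formula admits nothing else.

Bertram, Levinson, and Hsu~\cite{BLH} established both guarantees for their
language \Slice. They translate a program $e$ into a constraint $c$ and prove
\emph{soundness} (every output of $e$ is described by a solution of $c$) and
\emph{completeness} (every solution of $c$ describes an output of $e$). This is
their main theorem, and it is the subject of this paper.

\subsection{Correctness of the Translation: The Cost of Non-Determinism}

A protocol may ask an agent to \emph{mark} a point where a piece reaches a given
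value. There can be many correct answers, so the translation represents each
answer by a fresh logical variable.

The soundness proof in~\cite{BLH} assigns values to these variables during an
induction on the run. Each premise of an evaluation rule supplies its own
interpretation. These interpretations must be chained or spliced into one, and
the constraints already satisfied must be shown to survive. Lemmas locating the
free variables of a constraint support this bookkeeping. Completeness is then
proved by a second induction, on the program.

\subsection{Our Work: Fixing the Answers First}

We choose the interpretation before the induction starts. An interpretation
$\mu$ proposes an answer for every mark query in the program text. If we insist
on these answers, the program becomes deterministic, and we can prove an
equivalence for this one $\mu$:
\begin{center}
\emph{$e$ returns $v$ using the answers in $\mu$ exactly when $\mu$ satisfies
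the constraint for $v$.}
\end{center}
Completeness is one direction of this equivalence. Soundness is the other
direction, together with the observation that a run reaches each query at most
once, so its answers can be recorded in an interpretation. The induction for
soundness, the splicing, and the lemmas on constraints' free variables all
disappear.

We prove the theorem for all well-typed programs and for the translation defined
in~\cite[Section~4]{BLH}, with reversed intervals read the same way in programs
and formulas. Fixing choices in advance is a well-known device; our contribution
is the short proof that it gives here.

\paragraph{Outline.}
Section~\ref{sec:prelim} gives background and an example. The technical
development has three parts:
\begin{itemize}
\item We recall the language and its semantics (Section~\ref{sec:lang}).
\item We recall the translation, state the theorem, and derive its consequences
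for verification (Section~\ref{sec:constraints}).
\item We prove the theorem from these definitions alone
(Section~\ref{sec:proof}).
\end{itemize}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conc}
concludes.

\section{Cake-Cutting: Preliminaries and a Toy Example}\label{sec:prelim}

\subsection{Mathematical Preliminaries}

\paragraph{Cakes and valuations.}
The cake is $[0,1]$. Its points are \emph{positions}, and finite unions of its
subintervals are \emph{pieces}. Each agent $a$ in a finite set $\mathcal A$ has a
valuation $V_a$ on pieces, which is normalized, non-negative, additive, and
continuous. We write $\overline V=\{V_a\}_{a\in\mathcal A}$. Our proof uses only
one consequence of these assumptions, which follows from non-negativity and
additivity: enlarging a piece cannot decrease its value.

\paragraph{Reversed intervals.}
In~\cite{BLH}, the rule for mark queries and the corresponding constraint both
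mention the value of an interval $[p,q]$, and the case $q<p$ is not discussed. We
let $[p,q]$ denote $[p,p]$ in that case, in programs and formulas alike. Like the
empty set, this interval is worth zero. (Remark~\ref{rem:reversed} covers other
readings.) For all positions $p,q$ we then have $[p,q]\subseteq[p,1]$, and so
\begin{equation}\label{eq:mono}
V_a([p,q])\le V_a([p,1]).
\end{equation}

\subsection{Toy Example: Replaying Cut-Choose}

In Cut-Choose, agent 1 halves the cake and agent 2 picks a side:
\[
\begin{array}{l}
\kw{let}\ x=\kw{divide}(\kw{cake},\kw{mark}_1(0,1/2))\ \kw{in}\\
\If{\kw{eval}_2(\pi_1x)\ge\kw{eval}_2(\pi_2x)}{(\pi_2x,\pi_1x)}{(\pi_1x,\pi_2x)}.
\end{array}
\]
Imagine that agent 1 writes down a position $y$ before the protocol starts, and
must give it as the answer to the mark query. No choices remain. The run succeeds
exactly when $V_1([0,y])=1/2$. It returns $([y,1],[0,y])$ if
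$V_2([0,y])\ge V_2([y,1])$, and $([0,y],[y,1])$ otherwise. After simplification,
this success condition and this result are the two components of the constraint
for Cut-Choose. We will show that the same holds for every program.

\section{The \Slice{} Language}\label{sec:lang}

The definitions in this section and in Section~\ref{sec:construct} come
from~\cite{BLH}. We group together the constructs that evaluate all of their
arguments.

\subsection{Language Syntax}

Expressions are given by
\[
e::=x\mid \Let{x}{e_1}{e_2}\mid \If{e_1}{e_2}{e_3}\mid f(e_1,\dots,e_n)\qquad(n\ge0),
\]
where $f$ is one of the \emph{strict constructs} in Table~\ref{tab:strict}. The
row for $o$ covers the primitive operations, tupling, projections, and the
endpoint operations $\kw{left}$ and $\kw{right}$. Each of these denotes a
function $\llbracket o\rrbracket$ on values of the appropriate types.

Values are booleans, natural numbers, reals, positions, closed subintervals of
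the cake, and tuples of values. The simple type system has a type for each kind,
and positions may be used as reals. Variables carry types, and all expressions
are assumed to be well-typed. We write $\FV(e)$ for the free variables of $e$.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}
\toprule
$f$ & $f(v_1,\dots,v_n)\to v$ when & Condition $C_f(t_1,\dots,t_n)$ & Result $T_f(t_1,\dots,t_n)$\\
\midrule
a value $v_0$ & $v=v_0$ & $\true$ & $\wh{v_0}$\\
$\kw{cake}$ & $v=[0,1]$ & $\true$ & $\wh{[0,1]}$\\
$o$ & $v=\llbracket o\rrbracket(v_1,\dots,v_n)$ & $\true$ & $\wh o(t_1,\dots,t_n)$\\
$\kw{eval}_a$ & $v=V_a(v_1)$ & $\true$ & $\Val_a(t_1)$\\
\addlinespace
$\kw{divide}$ & $v_1=[p,q]$, $p\le v_2\le q$, & $t_2\ge\ell(t_1)\wedge r(t_1)\ge t_2$ & $([\ell(t_1),t_2],[t_2,r(t_1)])$\\
 & and $v=([p,v_2],[v_2,q])$ & & \\
\addlinespace
$\kw{mark}_a$ & $v$ is a position & $\Val_a([t_1,y_i])=t_2$ & $y_i$\\
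 & and $V_a([v_1,v])=v_2$ & ${}\wedge\Val_a([t_1,1])\ge t_2$ & \\
\bottomrule
\end{tabular}
\caption{Strict constructs: evaluation (second column) and translation (last two
columns). The index $i$ is specified in Section~\ref{sec:construct}.}
\label{tab:strict}
\end{table}

\subsection{Operational Semantics}

An \emph{environment} $\sigma$ is a finite, type-respecting map from program
variables to values. Given valuations $\overline V$, the judgement
$\cfg e\sigma\Downarrow v$ is defined by the following rules.
\begin{mathpar}
\inferrule{ }{\cfg x\sigma\Downarrow\sigma(x)}
\and
\inferrule{\cfg{e_1}\sigma\Downarrow v_1\\ \cfg{e_2}{\sigma[x\mapsto v_1]}\Downarrow v}
          {\cfg{\Let x{e_1}{e_2}}\sigma\Downarrow v}
\\
\inferrule{\cfg{e_1}\sigma\Downarrow\true\\ \cfg{e_2}\sigma\Downarrow v}
          {\cfg{\If{e_1}{e_2}{e_3}}\sigma\Downarrow v}
\and
\inferrule{\cfg{e_1}\sigma\Downarrow\false\\ \cfg{e_3}\sigma\Downarrow v}
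          {\cfg{\If{e_1}{e_2}{e_3}}\sigma\Downarrow v}
\\
\inferrule{\cfg{e_j}\sigma\Downarrow v_j\ \ (1\le j\le n)\\ f(v_1,\dots,v_n)\to v}
          {\cfg{f(e_1,\dots,e_n)}\sigma\Downarrow v}
\end{mathpar}
The instances of the last rule are the ten remaining rules of~\cite{BLH}. A
$\kw{divide}$ or $\kw{mark}$ step may be impossible, and a $\kw{mark}$ step may
have many results.

\section{Constraints, soundness, and completeness}\label{sec:constraints}

\subsection{Constructing the constraints}\label{sec:construct}

\paragraph{The logic.}
Constraints are formulas of a many-sorted first-order logic with one sort per
type. Its variables are $\wh x$ for each program variable $x$, position variables
$y_1,y_2,\dots$, and a result variable $\ret$. Each value $v$ has a closed term
$\wh v$.

An interpretation $\mu$ gives meaning to both symbols and variables. The class
$\MV$ consists of the interpretations in which each sort is the set of values of
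its type, $\wh v$ denotes $v$, $\wh o$ denotes $\llbracket o\rrbracket$, and
$\Val_a$ denotes $V_a$. The other symbols must have their usual meanings:
equality, order, the conditional $\mathrm{ite}$, the interval constructor
$[\_,\_]$, and the endpoints $\ell$ and $r$.

\paragraph{The translation.}
Let $N(e)$ be the number of occurrences of $\kw{mark}$ in $e$. Given a counter
$k\ge0$, the translation produces a side condition $G_s(k,e)$ and a result term
$G_\rho(k,e)$. If the immediate subexpressions of $e$ are $e_1,\dots,e_n$, put
\[
k_j=k+N(e_1)+\dots+N(e_{j-1}),\qquad s_j=G_s(k_j,e_j),\qquad \rho_j=G_\rho(k_j,e_j).
\]
The clauses are
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{@{}lll@{}}
\toprule
e & G_s(k,e) & G_\rho(k,e)\\
\midrule
x & \true & \wh x\\
\Let x{e_1}{e_2} & s_1\wedge s_2\{\rho_1/\wh x\} & \rho_2\{\rho_1/\wh x\}\\
\If{e_1}{e_2}{e_3} & s_1\wedge\big((\rho_1=\true\wedge s_2)\vee(\rho_1=\false\wedge s_3)\big) & \mathrm{ite}(\rho_1,\rho_2,\rho_3)\\
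f(e_1,\dots,e_n) & s_1\wedge\dots\wedge s_n\wedge C_f(\rho_1,\dots,\rho_n) & T_f(\rho_1,\dots,\rho_n)\\
\bottomrule
\end{array}
\]
where a mark at the root of $e$ uses the index $i=k+N(e)$. (The third output of
the translation in~\cite{BLH} is the updated counter $k+N(e)$.) The
\emph{constraint} is the quantifier-free formula
\[
c(k,e,t)\;\triangleq\;G_s(k,e)\wedge\big(t=G_\rho(k,e)\big).
\]

\paragraph{Substitutions.}
A \emph{substitution} $S$ is a finite list of well-sorted replacements
$\{t/\wh x\}$, applied from left to right. Its domain is the set of program
variables $x$ that it replaces. We write $m(S)$ for the largest $i$ such that
$y_i$ occurs in $S$, or $0$ if there is none. An interpretation $\mu$
\emph{marries} $\sigma$ and $S$ if $\dom(\sigma)=\dom(S)$ and
$\mu(\wh xS)=\sigma(x)$ for every $x$ in this domain. The definition
in~\cite{BLH} also restricts the free variables of the terms in $S$; we do not
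need these restrictions.

\subsection{Soundness}

The first half of the theorem turns a run into a solution of the constraint.

\begin{theorem}[Soundness]\label{thm:sound}
Let $e$ be well-typed with $\FV(e)\subseteq\dom(\sigma)$, and let $\mu\in\MV$
marry $\sigma$ and $S$. If $\cfg e\sigma\Downarrow v$ and $k\ge m(S)$, then
$\mu'\vDash c(k,e,\wh v)S$ for some $\mu'\in\MV$ that agrees with $\mu$ except
possibly on $y_{k+1},\dots,y_{k+N(e)}$.
\end{theorem}

In particular, $\mu'$ agrees with $\mu$ on $y_1,\dots,y_k$, which is the
agreement asserted in~\cite[Theorem~4.5]{BLH}.

\subsection{Completeness}

The second half~\cite[Theorem~4.7]{BLH} turns a solution into a run. It puts no
condition on the counter.

\begin{theorem}[Completeness]\label{thm:complete}
Let $e$ be well-typed with $\FV(e)\subseteq\dom(S)$, and let $\mu\in\MV$ marry
$\sigma$ and $S$. If $\mu\vDash c(k,e,\wh v)S$ for some $k\ge0$, then
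$\cfg e\sigma\Downarrow v$.
\end{theorem}

Both theorems are proved in Section~\ref{sec:proof}. Taking $k=0$, the empty
environment $\varepsilon$, and the empty substitution gives the closed
case~\cite[Corollaries~4.6 and~4.8]{BLH}.

\begin{corollary}\label{cor:closed}
Let $e$ be closed and well-typed, and let $v$ be a value of its type. For every
$\mu\in\MV$,
\[
\cfg e\varepsilon\Downarrow v\iff\mu\vDash\exists y_1,\dots,y_{N(e)}.\,c(0,e,\wh v).
\]
\end{corollary}

\subsection{Verifying Envy-Freeness}

Let $e$ be closed and well-typed, and let $\varphi(\ret)$ be a property of its
result. Consider the formula
\[
\psi\;\triangleq\;\forall\ret.\,\big(\exists y_1,\dots,y_{N(e)}.\,c(0,e,\ret)\big)\Rightarrow\varphi(\ret).
\]
By Corollary~\ref{cor:closed}, the antecedent holds in $\mu\in\MV$ precisely at
the outputs of $e$ under $\overline V$. Hence $\psi$ holds in $\MV$ for every
$\overline V$ if and only if all outputs of $e$ satisfy $\varphi$ for every
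$\overline V$. To express envy-freeness, let $\varphi$ say that each agent values
their own share at least as much as any other share.

\section{Proof by replay}\label{sec:proof}

\subsection{Replaying a program}

Fix $k$ and $e$, and label each occurrence of $\kw{mark}$ in $e$ by the index $i$
that the translation gives it. The immediate subexpressions receive consecutive
blocks of indices, and a mark at the root receives the next index. So the labels
are $k+1,\dots,k+N(e)$, in post-order.

The labels are all that the counter contributes to the translation. For a
labelled expression we can therefore drop the counter, writing $s(e)$ for the
side condition and $\rho(e)$ for the result term. The evaluation rules ignore
labels.

\begin{definition}
For a labelled expression $e$, write $\cfg e\sigma\Downarrow^\mu v$ if
$\cfg e\sigma\Downarrow v$ has a derivation in which every step for a mark with
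label $i$ returns $\mu(y_i)$.
\end{definition}

\begin{lemma}[Replay]\label{lem:replay}
Let $e$ be a well-typed labelled expression with $\FV(e)\subseteq\dom(\sigma)$,
and let $\mu\in\MV$ marry $\sigma$ and $S$. For every value $v$,
\[
\cfg e\sigma\Downarrow^\mu v\quad\iff\quad \mu\vDash s(e)S\ \text{ and }\ v=\mu(\rho(e)S).
\]
\end{lemma}

\begin{proof}
We fix $\mu$ and use induction on $e$, for all $\sigma$, $S$, and $v$. For the
immediate subexpressions, write $s_j=s(e_j)$, $\rho_j=\rho(e_j)$, and
$w_j=\mu(\rho_jS)$. When $e_j$ is evaluated in $\sigma$, the induction hypothesis
says that its replay succeeds exactly when $\mu\vDash s_jS$, and that $w_j$ is
then its only result.

\begin{description}
\item[Case $e=x$.]
Both sides say that $v=\sigma(x)$, since $\mu(\wh xS)=\sigma(x)$.

\item[Case $e=\If{e_1}{e_2}{e_3}$.]
By the two evaluation rules and the induction hypothesis, the left side says that
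$\mu\vDash s_1S$ and
\[
(w_1=\true,\ \mu\vDash s_2S,\ v=w_2)\quad\text{or}\quad(w_1=\false,\ \mu\vDash s_3S,\ v=w_3).
\]
By the meaning of $\mathrm{ite}$, so does the right side.

\item[Case $e=\Let x{e_1}{e_2}$.]
Put $\sigma'=\sigma[x\mapsto w_1]$ and $S'=\{\rho_1/\wh x\}S$. Then $\mu$ marries
$\sigma'$ and $S'$, because $\wh xS'=\rho_1S$ and $\wh zS'=\wh zS$ for $z\ne x$.
Also $\FV(e_2)\subseteq\dom(\sigma')$. Applying the induction hypothesis to $e_1$
and then to $e_2$,
\begin{align*}
\cfg e\sigma\Downarrow^\mu v
&\iff \mu\vDash s_1S\ \text{ and }\ \cfg{e_2}{\sigma'}\Downarrow^\mu v\\
&\iff \mu\vDash s_1S\wedge s_2S'\ \text{ and }\ v=\mu(\rho_2S').
\end{align*}
By definition, $s_1S\wedge s_2S'$ is $s(e)S$ and $\rho_2S'$ is $\rho(e)S$.

\item[Case $e=f(e_1,\dots,e_n)$.]
Put $t_j=\rho_jS$, so that $\mu(t_j)=w_j$. Since $S$ replaces only variables of
the form $\wh x$,
\[
s(e)S=s_1S\wedge\dots\wedge s_nS\wedge C_f(t_1,\dots,t_n),\qquad\rho(e)S=T_f(t_1,\dots,t_n).
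\]
By the induction hypothesis, the arguments replay exactly when all the $s_jS$
hold, and they return $w_1,\dots,w_n$. It remains to check that the replay may
take the step $f(w_1,\dots,w_n)\to v$ exactly when $\mu\vDash C_f(t_1,\dots,t_n)$
and $v=\mu(T_f(t_1,\dots,t_n))$. We read this from Table~\ref{tab:strict}.

In the first four rows, $C_f$ is $\true$ and $T_f$ denotes the unique result of
the step. For $\kw{divide}$ with $w_1=[p,q]$, the condition $C_f$ says
$p\le w_2\le q$, and $T_f$ denotes $([p,w_2],[w_2,q])$. For a mark with label
$i$, the replay requires $v=\mu(y_i)$ and $V_a([w_1,\mu(y_i)])=w_2$. The first
equation says that $T_f$ denotes $v$. The second is the first conjunct of $C_f$,
and it implies the other conjunct by~\eqref{eq:mono}.\qedhere
\end{description}
\end{proof}

\subsection{From replay to the theorems}

Since $\wh v$ is closed and denotes $v$, the right side of
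Lemma~\ref{lem:replay} is just $\mu\vDash c(k,e,\wh v)S$.

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Take a derivation of $\cfg e\sigma\Downarrow v$. The evaluation premises of each
rule concern distinct immediate subexpressions, so the derivation evaluates each
occurrence in $e$ at most once. Labels are distinct, so it gives at most one
answer for each label $i$. Let $\mu'(y_i)$ be this answer when there is one, and
let $\mu'$ agree with $\mu$ everywhere else. By construction,
$\cfg e\sigma\Downarrow^{\mu'}v$.

Only $y_{k+1},\dots,y_{k+N(e)}$ can have changed. None of them occurs in $S$,
because $k\ge m(S)$, so $\mu'$ still marries $\sigma$ and $S$.
Lemma~\ref{lem:replay} gives $\mu'\vDash c(k,e,\wh v)S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Marriage gives $\dom(S)=\dom(\sigma)$, so Lemma~\ref{lem:replay} applies and
yields $\cfg e\sigma\Downarrow^\mu v$. In particular, $\cfg e\sigma\Downarrow v$.
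\end{proof}

\begin{remark}[Freshness]
The lemma holds for any labelling. Freshness is used only to record the answers
in the proof of soundness, and it is needed there. The program
$(\kw{mark}_1(0,1/3),\kw{mark}_1(0,2/3))$ always has a run, but giving its two
marks the same label would make its constraint unsatisfiable.
\end{remark}

\begin{remark}[Reversed intervals]\label{rem:reversed}
Our convention matters only in the check for $\kw{mark}$, and any convention
shared by programs and formulas that satisfies~\eqref{eq:mono} works equally
well. One may instead forbid answers to the left of the starting point, reading
$V_a([p,q])=w$ as including $p\le q$ in both the rule and the constraint. This
adds the same inequality to both sides of that check, and the rest of the proof
is unchanged.
\end{remark}

\section{Related work}\label{sec:related}

\paragraph{Verifying cake-cutting protocols.}
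The language, the translation, and the theorem are due to Bertram, Levinson, and
Hsu~\cite{BLH}. So are the notion of marriage and the simultaneous extension of
$\sigma$ and $S$ at a let-binding. The induction in Lemma~\ref{lem:replay} is
close to their completeness induction. Restricting to replays makes each of its
steps reversible, and this is what removes the separate induction for soundness.
Grouping the strict constructs is only a matter of presentation.

Bertram, Lai, and Hsu~\cite[Theorem~1]{Faster} state a related equivalence for a
revised version of \Slice. It concerns closed \emph{paths}, in which conditionals
have been replaced by assertions, and it quantifies existentially over
assignments. Lemma~\ref{lem:replay} holds one interpretation at a time, and
treats open programs with both branches of every conditional present. We have not
consulted the appendix of~\cite{Faster}, so our comparison with that paper
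concerns statements only.

\paragraph{Fixing choices in advance.}
Making a program deterministic by supplying its choices as input is a standard
idea. It appears in Kozen's semantics of probabilistic programs~\cite{Kozen} and
in oracle semantics~\cite{Owens}, and it is akin to prophecy
variables~\cite{AL}. Wingate, Stuhlm\"uller, and Goodman~\cite{Wingate} name
random choices by their structural position in order to replay executions. The
work closest to ours in method is by Voogd et al.~\cite{Voogd23}, who prove
probabilistic symbolic execution correct by interpreting the symbolic variable
$y_k$ as the $k$th entry of a stream of samples. Their index counts samples along
one path. Here it names an occurrence in the program text, since one constraint
covers all paths.

\paragraph{Symbolic execution.}
De Boer and Bonsangue~\cite{dBB} prove symbolic execution correct and complete by
relating substitutions to concrete states. Porncharoenwase et
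al.~\cite{Leanette} give a formal foundation for symbolic evaluators that merge
states, as the translation of conditionals does here. Voogd et
al.~\cite{Voogd26} obtain correct and complete symbolic semantics from language
specifications. Our proof does not rely on results from these frameworks.

\section{Conclusion and future directions}\label{sec:conc}

The constraint of a \Slice{} program describes its execution once the answers to
its mark queries are fixed. One induction proves this, and soundness and
completeness follow by recording and forgetting the answers. Two extensions lie
outside what we have proved.

\paragraph{Iteration.}
With loops or recursion, a run could reach the same mark many times. The table of
answers would then have to distinguish visits as well as occurrences.

\paragraph{The solver encoding.}
The implementation in~\cite{BLH} uses a modified clause for conditionals and a
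list of solver axioms for valuations. Connecting that encoding to the formal
translation would be the next step toward a mechanized guarantee for the tool.

\end{document}
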